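# Discouraging Pool Block Withholding Attacks among Any Number of Pools: The Exact Threshold for Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a pool block withholding attack, a Bitcoin mining pool places miners in a rival pool, where they are paid but never deliver a block. Chen, Li, Shan, Sun and Zhang studied a game in which each pool deducts a fraction of its reward for the successful miner. They showed that suitable deductions make no-pool-attacks a Nash equilibrium. They proved uniqueness for two pools that together hold less than a third of the mining power, and asked about more pools.

We answer this question in their model. For any number of pools of any sizes, no-pool-attacks is the unique Nash equilibrium, and even the unique coarse correlated equilibrium, if and only if every pool's deduction is at least the power share of its largest rival. If this condition holds and some mining power lies outside the pools, the game is also dominance solvable. For smaller deductions we bound the power wasted in equilibrium. The bound is asymptotically tight for many identical pools that hold all the power.

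**Keywords:** Blockchain · Mining Pool · Block Withholding Attack · Game Theory

## 1 Introduction

Bitcoin [11] pays *miners* to extend a public ledger. A miner is paid when she solves a proof-of-work puzzle, and her chance of doing so first is her share of the active computing power. For a small miner this is a rare event, so most miners join *mining pools*. A pool measures the work of its members by their partial solutions and divides its income accordingly.

A member can therefore submit partial solutions, discard the full ones, and still be paid. In a *pool block withholding attack (PBW attack)*, a pool manager orders some of her miners to do this inside other pools. Eyal [6] showed that under proportional payments, no-pool-attacks is not a Nash equilibrium.

Chen, Li, Shan, Sun and Zhang [3] let pool $j$ share only a fraction $\alpha_j$ of its reward proportionally and give the rest to the successful miner. They call the result the *DPBW game*. Write $m_i$ for pool $i$'s share of the total power and $m_{\max}$ for the largest share. They proved two theorems about pure equilibria.

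1. If $\alpha_j\le 1-m_{\max}$ for all $j$, then no-pool-attacks is a Nash equilibrium.
2. For two pools with $\alpha_1\le 1-m_2$, $\alpha_2\le 1-m_1$ and $m_1+m_2<1/3$, it is the only one.

The first theorem does not exclude other equilibria in which the pools keep attacking. This is a real concern, because with three pools one attack can make another profitable (see the remark in Section 4.2). The following question is left open in [3].

> *Can small deductions remove every attacking equilibrium when the number of pools is arbitrary?*

### 1.1 Main Contributions

The answer is yes. Uniqueness needs no larger deductions than those that make no-pool-attacks an equilibrium at all. Call the deductions *sufficient* if $1-\alpha_j\ge m_i$ for all distinct pools $i,j$.

- **Exact threshold (Theorem 1).** With sufficient deductions, no-pool-attacks is the unique coarse correlated equilibrium, and hence the unique pure, mixed and correlated equilibrium. Otherwise it is not an equilibrium. This removes all three restrictions from the second theorem of [3]: two pools, total size below $1/3$, and pure strategies.

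- **Dominance solvability (Theorem 2).** Suppose the deductions are sufficient and some power lies outside the pools. Then only no-pool-attacks survives iterated elimination of strictly dominated strategies. Each round halves a bound on the ratio of attacking to honest power, so best-response dynamics in which everyone keeps updating converge geometrically. The assumption of outside power cannot be dropped.

- **Smaller deductions and inexact play (Theorem 3).** For arbitrary deductions we bound the expected wasted power in terms of the shortfall and the managers' regret. For exact equilibria of $n$ identical pools holding all the power, the bound is tight within a factor $(n+3)/(n-1)$.

### 1.2 Related Works

Block withholding was described by Rosenfeld [12], and its profitability was analyzed by Eyal [6] and Luu et al. [9]. For two pools without deductions, Alkalay-Houlihan and Shah [1] bounded the pure price of anarchy by 3. Wang and Chen [16] obtained the tight bound 2 and proved that the pure equilibrium, which involves attacks, is unique.

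A bonus for the block finder was discussed in [6] and analyzed by Bag and Sakurai [2]. The closest work to ours is [3], from which we take the model and the form of the threshold. Other countermeasures change the reward function [15] or the proof of work [8]. Attacks that release withheld blocks in forks or adjust power over time [4, 7] lie outside the DPBW model, and we do not treat them.

Two general ideas used below are standard. Summing the players' gains from fixed deviations underlies Roughgarden's smoothness framework [13]. Related arguments apply to socially concave games [5] and to uniqueness of coarse correlated equilibria [14]. The link between iterated dominance and adaptive play is developed by Milgrom and Roberts [10]. Our contribution is the pair of estimates, Lemmas 1 and 2, that makes these ideas work for DPBW games.

## 2 Model

We use the game of [3], with the total mining power normalized to 1. The players are the managers of the pools $N=\{1,\dots,n\}$, where $n\ge2$. Pool $i$ has power $m_i>0$ and a fixed parameter $\alpha_i\in[0,1]$. The *outside power* $m_0=1-\sum_{i\in N}m_i\ge0$ mines honestly and cannot be infiltrated. Indices range over $N$ unless stated otherwise.

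Manager $i$ sends power $x_{ij}\ge0$ to each pool $j\ne i$, subject to $\sum_jx_{ij}\le m_i$, and we set $x_{ii}=0$. Her strategy is $\mathbf x_i=(x_{ij})_{j\ne i}$ and her strategy set is $S_i$. The profile $\mathbf 0$ is called *no-pool-attacks*. For a profile $\mathbf x$, put

$$x_i=\sum_jx_{ij},\qquad y_j=\sum_ix_{ij},\qquad h_i=m_i-x_i,\qquad X=\sum_ix_i,\qquad H=1-X.$$

Thus $X$ is the wasted power. The honest power $H$ is the social welfare.

Suppose $H>0$. The total reward of pool $i$ is its direct reward plus its infiltrating reward:

$$r_i=\frac{h_i}{H}+\sum_jP_{ij}r_j,\qquad P_{ij}=\frac{\alpha_jx_{ij}}{m_j+y_j}.\tag{1}$$

Column $j$ of $P$ sums to $\alpha_jy_j/(m_j+y_j)<1$. So $(I-P)^{-1}=\sum_{k\ge0}P^k$ exists and is nonnegative, and (1) has a unique solution. The utility of pool $i$ is what remains after paying its infiltrators:

$$U_i(\mathbf x)=c_ir_i,\qquad c_i=1-\frac{\alpha_iy_i}{m_i+y_i}>0.$$

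The factor $c_i$ does not depend on $\mathbf x_i$. Summing (1) over $i$ gives

$$\sum_iU_i(\mathbf x)=1-\frac{m_0}{H}.\tag{2}$$

The utilities are rational functions of $\mathbf x$, smooth at every profile with $H>0$. If $H=0$, which requires $m_0=0$, nobody mines and all utilities are zero.

A probability distribution $\sigma$ on profiles is a *coarse correlated equilibrium (CCE)* if

$$\mathbb E_\sigma[U_i(\mathbf x)]\ge\mathbb E_\sigma[U_i(\mathbf x_i',\mathbf x_{-i})]\qquad\text{for all }i\text{ and all }\mathbf x_i'\in S_i.$$

A pure Nash equilibrium is a CCE supported on one profile. Mixed Nash equilibria and correlated equilibria are also CCEs. The *price of anarchy (PoA)* is the optimal welfare divided by the worst expected welfare of an equilibrium.

Finally, define

$$\rho=\max_{i\ne j}\frac{\alpha_j}{1-m_i},\qquad \lambda=\max\{1,\rho\}.$$

The deductions are sufficient exactly when $\rho\le1$.

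## 3 The PoA of DPBW Games with Sufficient Deductions is 1

This section proves our main result: no-pool-attacks is either the only equilibrium or not an equilibrium.

**Theorem 1.** *For every DPBW game, the following are equivalent.*

*(a) $\alpha_j\le1-m_i$ for all distinct $i,j\in N$.*

*(b) The profile $\mathbf 0$ is a Nash equilibrium.*

*(c) The point mass at $\mathbf 0$ is the unique coarse correlated equilibrium.*

We avoid solving (1). The sum of the utilities is known from (2), and a pool that stops attacking has an explicit utility. We therefore compare the total gain from stopping with a weighted amount of attacking power:

$$G(\mathbf x)=\sum_i\big(U_i(\mathbf 0,\mathbf x_{-i})-U_i(\mathbf x)\big),\qquad W(\mathbf x)=\sum_i(1-m_i)x_i.$$

**Lemma 1.** *In every DPBW game, every profile satisfies $G\ge\lambda W^2-(\lambda-1)W$.*

*Proof.* For $i\in N$, let $A_i=1+\alpha_iy_i/m_i$ and $B_i=H+x_i$. Note that $B_i\ge m_i>0$. Since $\alpha_i\le1$,

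$$c_i\ge1-\frac{\alpha_iy_i}{m_i+\alpha_iy_i}=\frac1{A_i}.$$

If pool $i$ stops attacking, the honest power becomes $B_i$ and the pool has no infiltrating reward. Hence

$$U_i(\mathbf 0,\mathbf x_{-i})=\frac{c_im_i}{B_i}\ge\frac{m_i}{A_iB_i}.$$

If $m_0>0$, let $N^+=N\cup\{0\}$, $A_0=1$ and $B_0=H>0$, and apply (2). If $m_0=0$, let $N^+=N$ and use $\sum_iU_i\le1$, which also holds when $H=0$. In both cases,

$$1+G\ge\sum_{i\in N^+}\frac{m_i}{A_iB_i}.$$

The weights $m_i$, $i\in N^+$, sum to 1. Since $\alpha_j\le\lambda(1-m_i)$ for $i\ne j$,

$$\sum_{i\in N^+}m_iA_i=1+\sum_{i\ne j}\alpha_jx_{ij}\le1+\lambda W.$$

Moreover,

$$\sum_{i\in N^+}m_iB_i=H+\sum_im_ix_i=1-W,$$

and this number is positive. The function $1/(AB)=\exp(-\ln A-\ln B)$ is convex for $A,B>0$. Jensen's inequality, followed by $1/s\ge2-s$ for $s>0$, gives

$$1+G\ge\frac1{(1+\lambda W)(1-W)}\ge2-(1+\lambda W)(1-W)=1+\lambda W^2-(\lambda-1)W.\qquad\square$$

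*Proof of Theorem 1.* Assume (a). Then $\lambda=1$, so $G\ge W^2$. At a profile where only manager $i$ attacks, all terms of $G$ other than the $i$-th vanish. Therefore $U_i(\mathbf 0)\ge U_i(\mathbf x_i,\mathbf 0_{-i})$, and $\mathbf 0$ is a Nash equilibrium.

Now let $\sigma$ be any CCE. Summing the equilibrium conditions for the deviations $\mathbf x_i'=\mathbf 0$ gives

$$0\ge\mathbb E_\sigma[G]\ge\mathbb E_\sigma[W^2].$$

So $W=0$ almost surely. Every $m_i$ is less than 1, so $\mathbf x=\mathbf 0$ almost surely. This proves (c).

Clearly (c) implies (b). Finally, assume (b). If manager $i$ alone deviates and sends power $z$ to pool $j$, her utility is

$$\frac1{1-z}\Big(m_i-z+\frac{\alpha_jm_jz}{m_j+z}\Big).$$

Its derivative at $z=0$ is $m_i-1+\alpha_j$. This must be nonpositive, which is (a). $\square$

*Remark.* The implication (a) ⇒ (b) is essentially Theorem 1 of [3], and the main new assertion is (c). For example, if no pool holds more than 20% of the power, a 20% deduction excludes every attacking equilibrium, however many pools there are.

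## 4 The Dominance Solvability for the Case with Outside Power

A unique equilibrium need not be reached by players who reason or adapt on their own. In this section we show that, when there is outside power, discarding strictly dominated strategies already leads to no-pool-attacks.

We say that $\mathbf x_i'$ *strictly dominates* $\mathbf x_i$ against a set of opposing profiles if it gives manager $i$ strictly larger utility against each of them. Let $Z_i^0=S_i$. Obtain $Z_i^k$ from $Z_i^{k-1}$ by deleting every strategy that some member of $S_i$ strictly dominates against $\prod_{l\ne i}Z_l^{k-1}$. The game is *dominance solvable* if $\bigcap_kZ_i^k$ is a single strategy for each $i$.

**Theorem 2.** *Suppose $\rho\le1$ and $m_0>0$, and put $\theta_k=2^{-k}(1-m_0)/m_0$. For all $i$ and all $k\ge1$,*

$$\mathbf 0\in Z_i^k\subseteq S_i^k:=\{\mathbf x_i\in S_i:\ x_i\le\theta_kh_i\}.$$

*In particular, the game is dominance solvable with solution $\mathbf 0$.*

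*Moreover, start from any profile, and at each step let an arbitrary set of managers switch to best responses to the current profile. After $k\ge1$ consecutive phases, in each of which every manager updates at least once, we have $X\le\theta_k$.*

### 4.1 Notations and Proof Ideas of Theorem 2

Fix a manager $i$ and a profile with $H>0$. Let $H_{-i}=H-h_i$ be the honest power outside pool $i$. It does not depend on $\mathbf x_i$. Put $R_j=Hr_j$ and $p_j=\alpha_jR_j/(m_j+y_j)$. Then (1) becomes

$$R_j=h_j+\sum_lx_{jl}p_l,\qquad\text{that is,}\qquad(I-P)R=h.\tag{3}$$

We also need the fraction $f_j$ of pool $j$'s income that ever reaches pool $i$, directly or through other pools. Formally, set $f_i=1$ and

$$f_j=\sum_lf_lP_{lj}\qquad(j\ne i).$$

The right side is a contraction in the maximum norm and maps $[0,1]^{n-1}$ into $[0,1)^{n-1}$. So $f$ is uniquely defined, and $0\le f_j<1$ for $j\ne i$. For $j\ne i$ define

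$$g_j=\frac{\sum_lf_lx_{lj}}{m_j+y_j},\qquad\text{so that}\qquad f_j=\alpha_jg_j,\quad\frac{x_{ij}}{m_j+y_j}\le g_j<1.\tag{4}$$

These quantities give a formula for the marginal value of an infiltrator. We apply it to the pools that manager $i$ infiltrates most heavily relative to their size. If she attacks too much, withdrawing from those pools is profitable. She can identify them without knowing the other strategies, and this gives strict dominance.

### 4.2 Proof of Theorem 2

The main step is the following lemma, which does not require $m_0>0$.

**Lemma 2.** *Suppose $\rho\le1$ and $\theta>0$, and let $\mathbf x_i$ satisfy $x_i>\frac\theta2h_i$. There is a strategy $\mathbf x_i'$ with $x_i'=\frac\theta2(m_i-x_i')$ that strictly dominates $\mathbf x_i$ against the set of all $\mathbf x_{-i}$ with $H_{-i}\ge(1-m_i)/(1+\theta)$.*

Its proof rests on three claims.

**Claim 1.** *In every DPBW game, at a profile with $H>0$, we have $\partial U_i/\partial x_{ij}=C\cdot D_{ij}$ for all $j\ne i$, where $C>0$ does not depend on $j$ and*

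$$D_{ij}=p_j(1-g_j)-\frac1H\Big(m_0+\sum_{l\ne i}h_l(1-f_l)\Big).$$

*Proof.* Let $e_i$ be the $i$-th unit vector. The definition of $f$ gives

$$f^{\mathsf T}(I-P)=\kappa e_i^{\mathsf T},\qquad\text{where }\kappa=1-\sum_lf_lP_{li}>0.$$

By (3), $\kappa R_i=f^{\mathsf T}h$. Let a dot denote differentiation in $x_{ij}$. Only column $j$ of $P$ changes, and

$$\dot P_{lj}=\frac{\alpha_j}{m_j+y_j}\Big(\mathbf 1_{l=i}-\frac{x_{lj}}{m_j+y_j}\Big).$$

Hence $f^{\mathsf T}\dot PR=p_j(1-g_j)$. Differentiating (3) gives $(I-P)\dot R=\dot PR-e_i$, and multiplying by $f^{\mathsf T}$ gives $\kappa\dot R_i=p_j(1-g_j)-1$. Since $r_i=R_i/H$ and $\dot H=-1$,

$$\kappa H\dot r_i=p_j(1-g_j)-1+\frac{f^{\mathsf T}h}{H}=D_{ij}.$$

The claim follows with $C=c_i/(\kappa H)$. $\square$

For the next two claims, assume $\rho\le1$ and $x_i>0$, and write

$$b=1-m_i,\qquad u=\max_{l\ne i}\frac{x_{il}}{m_l}>0.$$

Then $\alpha_l\le b<1$ for every $l\ne i$.

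**Claim 2.** *For every $l\ne i$, we have $1-f_l>1/(1+u)$.*

*Proof.* It suffices to treat an index $l\ne i$ with the largest $f_l$. By (4),

$$f_l(m_l+y_l)\le\alpha_l\big(x_{il}+f_l(y_l-x_{il})\big)\le bx_{il}+f_l(y_l-x_{il}).$$

Thus $f_l\le bx_{il}/(m_l+x_{il})\le bu/(1+u)<u/(1+u)$. $\square$

**Claim 3.** *If $x_{ij}=um_j$, then $p_j(1-g_j)\le\dfrac{b}{(1+u)(1+x_i)}$.*

*Proof.* Let $\mathbf m=(m_1,\dots,m_n)^{\mathsf T}$. Since $(P\mathbf m)_l\le x_l$ for every $l$, we have $(I-P)\mathbf m\ge h$. Multiplying by the nonnegative matrix $(I-P)^{-1}$ gives $\mathbf m\ge R$.

Put $s=x_{ij}/(m_j+y_j)$, so that $s\le u/(1+u)$. Using $R_j\le m_j$ and (4),

$$p_j(1-g_j)\le\frac{bm_j}{m_j+y_j}(1-s)=\frac bu\,s(1-s).$$

If $u\le1$, then $s\le u/(1+u)\le1/2$, so $s(1-s)\le u/(1+u)^2$. If $u>1$, then $s(1-s)\le1/4\le u/(2(1+u))$. In both cases,

$$p_j(1-g_j)\le\frac b{(1+u)(1+\min\{u,1\})}.$$

Finally, $x_i\le u\sum_{l\ne i}m_l\le u$ and $x_i\le1$. $\square$

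*Proof of Lemma 2.* Let $\mathbf x_{-i}$ satisfy $H_{-i}\ge b/(1+\theta)$. Then $H>0$ whatever manager $i$ does. First consider any strategy with $x_i>\frac\theta2h_i$, and any $j$ attaining the maximum in the definition of $u$. The three claims give

$$(1+u)D_{ij}<\frac b{1+x_i}-\frac{H_{-i}}H=\frac{bh_i-(m_i+x_i)H_{-i}}{(1+x_i)H}.$$

Since $m_i+x_i=h_i+2x_i\ge(1+\theta)h_i$, the last numerator is nonpositive. Therefore

$$\frac{\partial U_i}{\partial x_{ij}}<0.\tag{5}$$

Now truncate the given strategy by setting $x_{il}(t)=\min\{x_{il},tm_l\}$ for $0\le t\le u$. Its total $x_i(t)$ increases continuously and strictly from $0$ to $x_i$. So there is $t^*\in(0,u)$ with $x_i(t^*)=\frac\theta2(m_i-x_i(t^*))$. Let $\mathbf x_i'=\mathbf x_i(t^*)$. This strategy does not depend on $\mathbf x_{-i}$.

Take $t\in(t^*,u)$ other than the finitely many breakpoints. The coordinates that move with $t$ are those with $x_{ij}>tm_j$, and there is at least one. Each of them attains the largest ratio $x_{ij}(t)/m_j=t$, so (5) applies to it at $\mathbf x_i(t)$. Hence $U_i(\mathbf x_i(t),\mathbf x_{-i})$ has negative derivative at $t$. By continuity it is strictly decreasing on $[t^*,u]$. $\square$

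*Proof of Theorem 2.* Put $S_i^0=S_i$. For $k\ge1$, every $\mathbf x_{-i}\in\prod_{l\ne i}S_l^{k-1}$ satisfies

$$H_{-i}\ge\frac{1-m_i}{1+\theta_{k-1}}.$$

For $k=1$ this follows from $H_{-i}\ge m_0=1/(1+\theta_0)$. For $k\ge2$ it follows from $h_l\ge m_l/(1+\theta_{k-1})$. By Lemma 2, every strategy outside $S_i^k$ is strictly dominated against $\prod_{l\ne i}S_l^{k-1}$. Induction gives $Z_i^k\subseteq S_i^k$. The strategies $\mathbf 0$ are never deleted, because they form a Nash equilibrium. As $\theta_k\to0$, nothing else survives.

For the dynamics, suppose the current profile lies in $\prod_lS_l^{k-1}$. Best responses exist by continuity and compactness, and by the above they lie in $S_i^k\subseteq S_i^{k-1}$. So the profile stays in $\prod_lS_l^{k-1}$, and it lies in $\prod_lS_l^k$ once everyone has updated. After $k$ phases, $X\le\theta_k\sum_ih_i\le\theta_k$. $\square$

*Remark.* Honest mining need not be a dominant strategy, so iteration is necessary. Take $n\ge3$ equal pools with every $\alpha_j=1-m_1$. Suppose the only attack is that pool 2 sends $z>0$ to pool 1. Claim 1 gives $D_{13}=m_1z/(1-z)>0$, so pool 1 profits from attacking pool 3.

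### 4.3 The Situation without Outside Power

Theorem 1 allows $m_0=0$, but dominance solvability can then fail.

**Proposition 1.** *Let $n=2$ and $m_1=m_2=\alpha_1=\alpha_2=1/2$, so that $\rho=1$. No strategy in $[0,1/2)$ is ever deleted.*

*Proof.* Write $w=x_{12}$ and $z=x_{21}$. Solving (1) gives

$$r_1(w,z)=\frac{h_1+P_{12}h_2}{(h_1+h_2)(1-P_{12}P_{21})},\qquad P_{12}=\frac w{1+2w},\quad P_{21}=\frac z{1+2z}.$$

Fix $z<1/2$. After multiplying the numerator and denominator by $1+2w$, we have $r_1=Q_1(w)/Q_2(w)$, where both polynomials have degree at most two and $Q_2>0$ on $[0,1/2]$.

Let $r^*$ be the maximum of $r_1$ on this interval. The polynomial $Q_1-r^*Q_2$ is nonpositive there, and its zeros there are the best responses. It is negative at $w=1/2$, by Lemma 2 with $\theta$ large. Every interior zero is a double root, so the best response $\mathrm{BR}(z)$ is unique. By compactness it is continuous in $z\in[0,1/2)$. Theorem 1 gives $\mathrm{BR}(0)=0$.

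For $w<1/2$, the function $r_1$ is continuous at $(w,1/2)$, and $r_1(w,1/2)=1/(1-P_{12}/4)$ is strictly increasing in $w$. A limit point $w<1/2$ of $\mathrm{BR}(z)$ as $z\to1/2$ would maximize this function on $[0,1/2)$, which is impossible. Hence $\mathrm{BR}(z)\to1/2$.

By the intermediate value theorem, every strategy in $[0,1/2)$ is a best response to a strategy in $[0,1/2)$. The same holds for the second manager, and the proposition follows by induction on the round. $\square$

## 5 The Wasted Power for Arbitrary Deductions

Large deductions make the income of miners less stable, so a pool may prefer to stay below the threshold. We show that a small shortfall, or a small departure from equilibrium, causes only a small loss.

**Theorem 3.**

*(a) In any DPBW game, let $\sigma$ be a distribution on profiles with $\mathbb E_\sigma[G]\le\delta$, where $\delta\ge0$. Then*

$$\mathbb E_\sigma[X]\le\frac{1-1/\lambda+\sqrt\delta}{1-m_{\max}}.$$

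*In particular, every CCE satisfies this bound with $\delta=0$.*

*(b) Let $m_i=1/n$ and $\alpha_i=\alpha\in(1-1/n,1]$ for all $i$, so that the bound for CCEs is $\frac n{n-1}(1-1/\rho)$. There is a pure Nash equilibrium with $X\ge\frac n{n+3}(1-1/\rho)$.*

For $\alpha=1$, symmetric equilibria of identical pools were already considered by Eyal [6].

*Proof.* (a) Let $\bar W=\mathbb E_\sigma[W]$ and $W_0=1-1/\lambda$. Lemma 1 and $\mathbb E_\sigma[W^2]\ge\bar W^2$ give $\lambda\bar W(\bar W-W_0)\le\delta$. If $\bar W>W_0$, this implies $(\bar W-W_0)^2\le\delta$. So $\bar W\le W_0+\sqrt\delta$ in all cases. It remains to use $W\ge(1-m_{\max})X$.

(b) Put $a=1/n$ and $\beta=1-\alpha<1/n$. We find a symmetric stationary profile and then check that it is an equilibrium.

*Step 1: a stationary profile.* Let $x_{ij}=z$ for all $i\ne j$, with $X=n(n-1)z\in(0,1)$. By symmetry and (2), every utility equals $a$. Hence

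$$r_j=\frac{a(1+X)}{1+\beta X}\le2a\le1,\qquad p_j=\frac{\alpha(1-X)}{1+\beta X}.$$

Fix $i$. All $g_j$ have a common value $g$, and (4) gives $g(a+(n-1)z)=z+(n-2)z\alpha g$. Equivalently,

$$\frac g{1-g}=\frac{X}{n-1+\beta(n-2)X}.$$

By Claim 1, $D_{ij}=p_j(1-g)-(1-a)(1-\alpha g)=(1-a)(1-g)\Phi(X)$, where

$$\Phi(X)=\frac{\rho(1-X)}{1+\beta X}-1-\frac{\beta X}{n-1+\beta(n-2)X}.$$

Since $\Phi(0)=\rho-1>0$ and $\Phi(1)<0$, we can fix a root $X\in(0,1)$. It satisfies

$$\rho(1-X)\le(1+\beta X)^2\le1+\frac{3X}n.$$

Therefore $X\ge(\rho-1)/(\rho+3/n)\ge\frac n{n+3}(1-1/\rho)$.

*Step 2: a best response treats all rivals equally.* Keep the other managers at this profile and let $\mathbf x_i$ vary. As $H_{-i}>0$, a best response exists. Put $\bar h=a-(n-1)z>0$, and for $j\ne i$ put $d_j=a+(n-2)z+x_{ij}+\alpha z$. Equations (3) and (4) give

$$p_jd_j=\alpha\Big(\bar h+z\sum_lp_l\Big),\qquad(1-g_j)d_j=a-\beta z+z\sum_{l\ne i}(1-f_l).$$

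Both right sides are positive and are the same for all $j\ne i$. So $x_{ij}>x_{il}$ implies $D_{ij}<D_{il}$ for $j,l\ne i$. By Claim 1, moving a little power from $j$ to $l$ is then profitable. Every best response therefore sends the same amount $w$ to each rival.

*Step 3: the best amount is $w=z$.* For such a strategy, all $p_j$ with $j\ne i$ have a common value $p$. Put $L=a+\beta(n-2)z$ and $\gamma=\alpha^2(n-1)z/(a+(n-1)z)\in(0,1)$. Then (3) reads

$$R_i=a-(n-1)w+(n-1)wp,\qquad p(L+w)=\alpha\bar h+\frac{\gamma R_i}{n-1}.$$

Eliminating $p$ gives

$$r_i=\frac{(a-(n-1)w)(L+w)+(n-1)\alpha\bar hw}{(H_{-i}+a-(n-1)w)\,(L+(1-\gamma)w)}.$$

Call the numerator $Q_1(w)$ and the positive denominator $Q_2(w)$. Let $r^*\le1$ be the value at $w=z$. By Step 1 the derivative of $r_i$ vanishes there, so $z$ is a double root of the quadratic $Q_1-r^*Q_2$. Its leading coefficient is $-(n-1)(1-r^*(1-\gamma))<0$. Thus $r_i\le r^*$ for all feasible $w$, and the profile is a Nash equilibrium. $\square$

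*Remark.* Part (a) also applies to learning. Suppose the deductions are sufficient and the game is played $T$ times. If the managers' regrets against always mining honestly sum to at most $\delta T$, then the uniform distribution on the played profiles has $\mathbb E[G]\le\delta$. So the average waste is at most $\sqrt\delta/(1-m_{\max})$. At the other extreme, with no deductions, part (a) shows that every CCE wastes at most $m_{\max}/(1-m_{\max})$ in expectation.

## 6 Conclusion and Future Directions

We have resolved the uniqueness problem of [3]. In a DPBW game with any number of pools, no-pool-attacks is the only equilibrium exactly when each pool deducts at least the power share of its largest rival. When there is outside power, the same deductions make the game dominance solvable.

Our model treats deductions and pool sizes as fixed. It would be interesting to know whether managers still choose sufficient deductions when risk-averse miners can change pools. Another direction is to find the corresponding threshold when infiltrators may release withheld blocks in forks, and so occasionally collect the bonus themselves.

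## References

1. C. Alkalay-Houlihan and N. Shah. The pure price of anarchy of pool block withholding attacks in Bitcoin mining. In *AAAI*, 2019.
2. S. Bag and K. Sakurai. Yet another note on block withholding attack on Bitcoin mining pools. In *Information Security*, pages 167–180, 2016.
3. Z. Chen, B. Li, X. Shan, X. Sun, and J. Zhang. Discouraging pool block withholding attacks in Bitcoins. arXiv:2008.06923, 2020. Journal version in *Journal of Combinatorial Optimization*, 2022. Statements are quoted from the arXiv version.
4. M. Doger and S. Ulukus. Power adjusting games under block-dependent pool payout schemes. arXiv:2610.40558, 2026.
5. E. Even-Dar, Y. Mansour, and U. Nadav. On the convergence of regret minimization dynamics in concave games. In *STOC*, 2009.
6. I. Eyal. The miner's dilemma. In *IEEE Symposium on Security and Privacy*, pages 89–103, 2015.
7. Y. Kwon, H. Kim, Y. Yi, and Y. Kim. An eye for an eye: Economics of retaliation in mining pools. arXiv:1908.10781, 2019.
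8. S. D. Lerner. APoW: Auditable proof-of-work against block withholding attacks. arXiv:2601.02496, 2026.
9. L. Luu, R. Saha, I. Parameshwaran, P. Saxena, and A. Hobor. On power splitting games in distributed computation: The case of Bitcoin pooled mining. In *IEEE Computer Security Foundations Symposium*, pages 397–411, 2015.
10. P. Milgrom and J. Roberts. Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica*, 58(6):1255–1277, 1990.
11. S. Nakamoto. Bitcoin: A peer-to-peer electronic cash system. 2008.
12. M. Rosenfeld. Analysis of Bitcoin pooled mining reward systems. arXiv:1112.4980, 2011.
13. T. Roughgarden. Intrinsic robustness of the price of anarchy. *Journal of the ACM*, 62(5), 2015.
14. F. Sandomirskiy and B. Wincelberg. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470, 2026.
15. O. Schrijvers, J. Bonneau, D. Boneh, and T. Roughgarden. Incentive compatibility of Bitcoin mining pool reward functions. In *Financial Cryptography and Data Security*, pages 477–498, 2016.
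16. Q. Wang and Y. Chen. The tight bound for pure price of anarchy in an extended miner's dilemma game. arXiv:2101.11855. Extended abstract in *AAMAS*, 2021.
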